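\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,xspace}

\DeclareMathOperator{\MCF}{MCF}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}
\newcommand{\BC}{\textsc{BCMCFP}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oT}{\overline{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Budget-Constrained Minimum Cost Flows with $\Ot(n)$ Flow Computations and in Nearly Linear Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holzhauser, Krumke, and Thielen showed that a minimum cost flow subject to a budget constraint can be found with $\Oh(\log M)$ ordinary minimum cost flow computations, where $M$ bounds the numbers in the input. We improve this in two ways. First, on a graph with $n$ nodes and $m$ edges, an expected number of $\Oh(n\log^2 m)$ such computations suffices, however large $M$ is. This lowers the strongly polynomial running time from $\Ot(nm^3)$ to an expected $\Ot(nm^2)$. Second, the problem can be solved exactly with an expected number of $m\log M\cdot(\log m+\log\log M)^{\Oh(1)}$ bit operations. This is optimal up to the last factor, whereas the earlier method needs order $m\log^2M$ bit operations with any flow algorithm. The second result extends to $k$ linear side constraints at the cost of a factor $k^{\Oh(1)}$.
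\end{abstract}

\begin{keyword}
minimum cost flow \sep budget constraint \sep strongly polynomial algorithms \sep bit complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper studies exact algorithms for the \emph{budget-constrained minimum cost flow problem} (\BC). Each edge carries a usage fee in addition to its cost, and one looks for a cheapest flow whose total fee stays within a budget. Special cases include the constrained maximum flow problem and the computation of a prescribed point on the Pareto frontier of a bicriteria flow problem.

The problem appears in the book of Ahuja, Magnanti, and Orlin~\cite{AMO}. Holzhauser, Krumke, and Thielen~\cite[Theorem~3]{HKT} solve it by a binary search for the Lagrange multiplier of the budget. Their search takes $\Oh(\log M)$ minimum cost flow computations, where $M\ge m$ bounds all numbers in the input. With the almost-linear time algorithms of~\cite{CKL,Det} or the near-linear time algorithm of Wice~\cite{Wice}, this is close to optimal for polynomially bounded $M$. For long numbers it is not: each of the $\Theta(\log M)$ calls receives $m$ costs of $\Theta(\log M)$ bits, so no progress on ordinary flows can bring the search below $m\log^2M$ bit operations.

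The same authors~\cite{HKT0} obtained strongly polynomial bounds by parametric search (see also~\cite[Theorem~2]{HKT}). These use $\Ot(nm)$ flow computations, or $\Ot(m)$ flow computations and nearly $m^4$ further operations. With Orlin's algorithm~\cite{Orlin}, the time is $\Ot(nm^3)$, and we know of no better published bound. The recent strongly polynomial algorithms for general linear programs have much larger exponents~\cite{LP}.

We improve both bounds. In Section~\ref{sec:strong}, we replace the factor $\log M$ by $\Oh(n\log^2m)$ in expectation and by $\Oh(m\log m)$ in the worst case, with only linear overhead per flow computation. The algorithm combines the edge fixing of Tardos~\cite{Tardos} with random spanning forests. Its surrogate costs are in the spirit of Frank and Tardos~\cite{FT}, and its analysis is related to the sampling lemma of Karger, Klein, and Tarjan~\cite{KKT}.

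In Section~\ref{sec:bits}, we solve the problem with a number of bit operations that is nearly linear in $m\log M$, even with several budgets. Here the multipliers and the flow are refined together along a central path. The recursion on the precision is modeled on the fast gcd algorithm~\cite{Sch}. Exact linear programming from low-precision oracles was studied by Gleixner and Steffy~\cite{GS}, and long steps on the central path of a flow problem are also used in~\cite{Wice}. We further borrow the grouping of variables by magnitude~\cite{VY,BKM}, piecewise linear approximation~\cite{HS}, and refinement by residual problems~\cite{AKPS}.

\section{Preliminaries}

\subsection{Problem Definition}

Let $G=(V,E)$ be a directed multigraph with $n$ nodes, none of them isolated, and $m\ge2$ edges. Each edge $e$ has an integral capacity $u_e\ge1$, cost $c_e$, and fee $b_e\ge0$, and $B\ge0$ is an integral budget. In~\cite{HKT}, flow is conserved everywhere except at a source and a sink. After merging these two nodes, \BC reads
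\[
 \min\{c^\top x:\ x\text{ is a circulation},\ 0\le x\le u,\ b^\top x\le B\}.
\]
In $k$-\BC, the budget is replaced by $k\ge1$ constraints $(b^i)^\top x\le B_i$ with integral data of arbitrary sign, and infeasibility has to be reported. We let $M\ge2$ bound the absolute values of all data and put $L=\lceil\log_2(kmM)\rceil$.

We use residual graphs and conformal cycle decompositions as in~\cite{AMO}. Given costs $r$ and node potentials $\pi$, an edge or residual edge $a=(v,v')$ has reduced cost $r^\pi_a=r_a+\pi_v-\pi_{v'}$. A flow and potentials are both optimal if and only if all residual edges have non-negative reduced cost.

\subsection{Models of Computation}

In Section~\ref{sec:strong}, we count arithmetic operations and comparisons, and $\Ot$ hides powers of $\log m$. We write $\MCF(m,n)\ge m$ for the running time of a strongly polynomial algorithm that finds a minimum cost flow with given node balances together with optimal potentials. By~\cite{Orlin}, $\MCF(m,n)=\Ot(m^2)$.

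In Section~\ref{sec:bits}, we count bit operations on a random access machine and use quasi-linear integer and rational arithmetic. There, $\Ot$ hides powers of $\log(kmL)$, but never a power of $L$. We apply the following results only to short numbers.

\begin{theorem}[{\cite[Theorem~2.1]{Wice}, \cite[Theorem~1.1]{Det}}]\label{thm:mcf}
On a graph with $m$ edges and integral data of absolute value at most $W\ge2$, an integral minimum cost flow can be found in expected time $m\log^{\Oh(1)}(mW)$, and deterministically in time $m^{1+o(1)}\log^2W$.
\end{theorem}

\subsection{Parametric Search}

Let $g(\lambda)$ be the minimum of $(c+\lambda b)^\top x-\lambda B$ over all circulations $0\le x\le u$. This function is concave and piecewise linear. By duality, its set $\Lambda^*$ of maximizers on $[0,\infty)$ is not empty. The following \emph{callback} is essentially that of~\cite{HKT0,HKT}.

\begin{lemma}\label{lem:callback}
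Given $\lambda\ge0$, three minimum cost flow computations suffice to solve \BC, or to show that $\lambda<\min\Lambda^*$, or to show that $\lambda>\max\Lambda^*$.
\end{lemma}

\begin{proof}
Find an optimal flow and optimal potentials for $c+\lambda b$, and fix all edges of non-zero reduced cost. Minimizing and maximizing $b^\top x$ over the remaining flows gives $x^-$ and $x^+$. The right and left derivatives of $g$ at $\lambda$ are $b^\top x^--B$ and $b^\top x^+-B$. If the former is positive, then $\lambda<\min\Lambda^*$. If the latter is negative and $\lambda>0$, then $\lambda>\max\Lambda^*$. Otherwise, an optimum is $x^-$ if $\lambda=0$, and a convex combination of $x^-$ and $x^+$ with fee $B$ if $\lambda>0$.\qed
\end{proof}

Put $\lambda^*=\min\Lambda^*$. Two affine functions of $\lambda$ can be compared at $\lambda^*$ by one callback at their intersection point~\cite{Megiddo}; negative intersection points need no callback. Cole~\cite{Cole} showed that $m$ affine functions can be sorted by their values at $\lambda^*$ with $\Oh(\log m)$ callbacks and $\Oh(m\log m)$ further operations.

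\section{A Strongly Polynomial Algorithm}\label{sec:strong}

The algorithm stops as soon as a callback solves the instance. It begins with a callback at $0$, so we may assume that $\lambda^*>0$. Call a minimum cost circulation for $c+\lambda^*b$ \emph{critical}. Since the slope of $g$ changes at $\lambda^*$, there are critical flows with different total fees.

We cannot evaluate costs at the unknown point $\lambda^*$. The first lemma provides one explicit substitute that is accurate at every scale.

\begin{lemma}\label{lem:surrogate}
Let $r_e$, $e\in F\subseteq E$, be affine functions of $\lambda$. With $\Oh(\log m)$ callbacks and $\Oh(m\log m)$ further operations, we can either solve \BC or find $\tilde r\in\mathbb{Q}^F$, with entries of $\Oh(m\log m)$ bits, such that the following hold.
\begin{itemize}
\item[(a)] The numbers $\tilde r_e$ and $r_e(\lambda^*)$ have the same sign, and they vanish only if $r_e$ is identically zero.
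\item[(b)] For each $\theta>0$ there is $\kappa>0$ such that $|\kappa r_e(\lambda^*)-\tilde r_e|\le\theta/(12n^3)$ if $|\tilde r_e|\le\theta$, and $|\kappa r_e(\lambda^*)|\ge|\tilde r_e|$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
Perform a binary search on the roots of the non-constant functions. Unless it solves the instance, it shows that $\lambda^*$ is none of these roots and determines all signs. Sort the non-zero values $|r_e(\lambda^*)|$ as $a_1\ge\dots\ge a_p$ by Cole's method. With $Z=12n^3m$, put
\[
 \tilde a_1=1,\qquad \tilde a_{i+1}=\tilde a_i\cdot\lceil Za_{i+1}/a_i\rceil/Z .
\]
These numbers, with the known signs and zeros, form $\tilde r$.

Each ceiling is found by a binary search with $\lceil\log_2Z\rceil$ comparisons of affine functions. We run the searches together and give weight $2^d$ to a search with $d\ge1$ remaining steps. A callback at the weighted median of the pending intersection points advances searches that carry at least half of the weight. The total weight thus falls by a quarter, and $\Oh(\log m)$ such steps of linear cost suffice.

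For $i\le j$, the ratios $\tilde a_j/\tilde a_i$ and $a_j/a_i$ are products of fewer than $m$ factors in $(0,1]$. Comparing them factor by factor gives
\[
 0\le\tilde a_j/\tilde a_i-a_j/a_i\le m/Z .
\]
Let $i$ be the first index with $\tilde a_i\le\theta$, or $i=p$ if there is none, and let $\kappa=\tilde a_i/a_i$. Then $0\le\tilde a_j-\kappa a_j\le\tilde a_im/Z$ for $j\ge i$, and $\kappa a_j\ge\tilde a_j$ for $j\le i$. This proves~(b).\qed
\end{proof}

We maintain a set $F$ of \emph{free} edges, initially $E$. Every other edge is \emph{fixed} to a value that it takes in all critical flows. The \emph{restricted problem} is the flow problem on $(V,F)$ with the node balances induced by the fixed values. For the costs $c+\lambda^*b$, its optimal solutions are exactly the critical flows. One round proceeds as follows.

\begin{enumerate}
\item Scan $F$ in uniformly random order and build a spanning forest $T$ greedily, ignoring directions. Choose potentials, affine in $\lambda$, for which the reduced costs $r_e(\lambda)$ of $c+\lambda b$ vanish identically on $T$.
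\item Compute $\tilde r$ by Lemma~\ref{lem:surrogate}.
\item Find an optimal flow $x$ and optimal potentials $\pi$ for the restricted problem with costs $\tilde r$. Put $\eps=\max_{(v,v')\in F}|\pi_v-\pi_{v'}|$ and $\eta=\eps/(6n^3)$.
\item Let $G'$ consist of the residual edges $a$ of $x$ with $\tilde r^\pi_a\le n\eta$. An edge stays free if one of its residual edges lies on a directed cycle of $G'$. Fix every other edge $e\in F$ to $x_e$.
\end{enumerate}

To measure progress, let $\gamma_e\in[0,\infty]$ be the supremum of the absolute reduced cost of $e\in F$ over all optimal potentials of the restricted problem with costs $c+\lambda^*b$. These numbers refer to the start of the round and do not depend on $T$. Write $\gamma(T)=\max_{f\in T}\gamma_f$.

\begin{lemma}\label{lem:fix}
If a round does not solve the instance, then every edge that it fixes has the assigned value in all critical flows. Moreover, $T\ne\emptyset$, and every edge $e\in F$ with $\gamma_e\ge\gamma(T)$ is fixed.
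\end{lemma}

\begin{proof}
Suppose first that $\eps=0$. Then $x_e=0$ whenever $\tilde r_e>0$, and $x_e=u_e$ whenever $\tilde r_e<0$. By Lemma~\ref{lem:surrogate}(a), $x$ minimizes each term of $r(\lambda^*)^\top x$, and so does every critical flow. The difference $y$ of two critical flows is therefore supported on edges with $r_e\equiv0$. Hence $(c+\lambda b)^\top y=r(\lambda)^\top y=0$ for all $\lambda$, and all critical flows have the same fee. This is a contradiction, so $\eps>0$ and $T\ne\emptyset$.

Take $\kappa$ from Lemma~\ref{lem:surrogate}(b) for $\theta=2\eps$, and write $r=\kappa r(\lambda^*)$. Every residual edge $a$ of $x$ has $\tilde r^\pi_a\ge0$, and
\begin{equation}\label{eq:close}
 |r^\pi_a-\tilde r^\pi_a|\le\eta\qquad\text{or}\qquad\min\{r^\pi_a,\tilde r^\pi_a\}>\eps .
\end{equation}
In particular, $r^\pi_a\ge-\eta$.

Let $x^*$ be critical, and decompose $x^*-x$ conformally into simple residual cycles of $x$, which we call \emph{difference cycles}. Their reversals are residual cycles of $x^*$, so their $r$-costs lie in $[-n\eta,0]$. Each of their edges therefore has $r^\pi_a\le(n-1)\eta$, and $\tilde r^\pi_a\le n\eta$ by~\eqref{eq:close}. Thus all difference cycles lie in $G'$, which proves the first claim.

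Let $\pi^*$ be any optimal potentials for $r$. We claim that $r^{\pi^*}_a\ge-n\eta$ for every residual edge $a$ of $x$. This is clear if $a$ is residual for $x^*$. Otherwise, $a$ lies on a difference cycle, and the reduced costs $r^{\pi^*}$ on this cycle are non-positive with sum at least $-n\eta$. By~\eqref{eq:close}, a simple cycle of $G'$ has $r$-cost at most $n(n+1)\eta$. Each of its edges thus satisfies $-n\eta\le r^{\pi^*}_a\le2n^2\eta$. Consequently,
\begin{equation}\label{eq:free}
 \kappa\gamma_e\le2n^2\eta\quad\text{for every edge $e$ that stays free.}
\end{equation}

The ends of an edge that attains $\eps$ are joined by a path in $T$. As $r$ vanishes on $T$, some $f\in T$ has $|r^\pi_f|\ge\eps/n=6n^2\eta$. Every residual edge of $x^*$ is residual for $x$ or is the reversal of an edge of a difference cycle, so it has $r^\pi_a\ge-n\eta$. Let $d_v\in[-n^2\eta,0]$ be the least $r^\pi$-length of a possibly empty residual path of $x^*$ that ends in $v$. The potentials $\pi+d$ are optimal for $r$, whence $\kappa\gamma_f\ge5n^2\eta$. Together with~\eqref{eq:free}, this proves the last claim.\qed
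\end{proof}

\begin{theorem}\label{thm:strong}
\BC can be solved in strongly polynomial expected time
\[
 \Oh\bigl(n\log m\cdot\log(2+m/n)\cdot\MCF(m,n)\bigr).
\]
For every choice of the forests, the algorithm is correct and takes time $\Oh(m\log m\cdot\MCF(m,n))$.
\end{theorem}

\begin{proof}
Step~4 is a computation of strongly connected components, so a round takes time $\Oh(\log m\cdot\MCF(m,n))$. The functions $r_e$ are computed afresh from the input in every round. Each fixed value is $0$ or $u_e$, because an edge with $0<x_e<u_e$ has both residual edges in $G'$. All numbers therefore have polynomial length. By Lemma~\ref{lem:fix}, every round but the last fixes an edge, which gives the worst-case bound.

Let $\rk(F)$ be the size of a spanning forest of $F$. Let $F_p$ contain each edge of $F$ independently with probability $p$, and put
\[
 \Phi(F)=\int_0^1\frac{\mathbb{E}[\rk(F_p)]}{p}\,dp
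 \ \le\ \int_0^1\min\{m,n/p\}\,dp=\Oh(n\log(2+m/n)).
\]
Let $T'$ be an independent copy of $T$, with the order generated by independent uniform labels in $[0,1]$. Conditioning on the label $p$ of $e$ shows that
\[
 \Phi(F)-\Phi(F-e)=\int_0^1\Pr[(F-e)_p\text{ does not connect the ends of }e]\,dp=\Pr[e\in T'].
\]
The integrand does not decrease when other edges are removed from $F$. Hence $\Phi(F)-\Phi(F\setminus S)\ge\Pr[T'\cap S\ne\emptyset]$ for all $S\subseteq F$.

Consider the quantity that equals $\Phi(F)+1$ while the algorithm runs and $0$ after it has stopped. If $F$ contains only loops, the round is the last one. Otherwise, Lemma~\ref{lem:fix} shows that, given $T$, the quantity falls by at least $\Pr_{T'}[\gamma(T')\ge\gamma(T)]$; this is trivially true if the round is the last one. By symmetry, the expected decrease is at least $1/2$. The expected number of rounds is thus at most $2\Phi(E)+2$.\qed
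\end{proof}

\begin{corollary}
\BC can be solved in strongly polynomial expected time $\Ot(nm^2)$, and deterministically in strongly polynomial time $\Ot(m^3)$.\qed
\end{corollary}

The algorithm inspects $B$ only through the callback. Among such algorithms, its expected number of calls is optimal up to logarithmic factors. Indeed, the Pareto frontier can have $2^{\Omega(n)}$ edges~\cite{Ruhe}. Varying $B$ then produces that many different singletons $\Lambda^*$, and locating one of them takes $\Omega(n)$ queries with three possible answers.

\section{An Algorithm with Nearly Linear Bit Complexity}\label{sec:bits}

We now turn to $k$-\BC. We first show that a segment of the central path on which the duality gap falls by a factor $2^K$ depends on only $\Oh(K+k+\log m)$ bits of each suitably transformed input number. We then traverse short segments by flow computations on short numbers, and long segments by recursion.

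\subsection{Rounding the Data}

Let $D$ be a directed multigraph with edge set $A$, let $N=|A|$, and let $\cZ\subseteq\R^A$ be its space of circulations, without sign restrictions. Let $R=2^\ell$ be the smallest power of two with $R\ge64k2^kN$. Products and quotients of vectors are taken entrywise, and $\dist(x,y)=\max_e|\ln(x_e/y_e)|$.

A \emph{program} $P=(q,c,H,h)$, where $H\in\R^{k\times A}$ maps $\cZ$ onto $\R^k$, is the problem $\min\{c^\top x:x\in X,\ x\ge0\}$. Its primal and dual affine spaces are
\[
 X=\{x\in q+\cZ:Hx=h\},\qquad S=c+\cZ^\perp+H^\top\R^k .
\]
They satisfy $(x-x')^\top(s-s')=0$ for $x,x'\in X$ and $s,s'\in S$. We call $P$ \emph{regular} if $X$ and $S$ both contain positive vectors. In this case, for each $t\in\R$ there are unique positive vectors $x^P(t)\in X$ and $s^P(t)\in S$ with $x^P_e(t)s^P_e(t)=2^{-t}$ for all $e$~\cite[Chapter~2]{Wright}. They form the \emph{central path}. Multiplying $c$ by $2^\tau$ turns $x^P(t)$ into $x^P(t+\tau)$. The following estimates are standard.

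\begin{lemma}\label{lem:central}
Let $x\in X$ and $s\in S$ be positive, and put $\omega_e=2^tx_es_e$ and $\rho_e=x_e/x^P_e(t)$.
\begin{itemize}
\item[(a)] If $\alpha\le\omega_e\le2$ for all $e$, then $\alpha/(3N)\le\rho_e\le3N$ for all $e$.
\item[(b)] If $|\omega_e-1|\le\alpha$ for all $e$, where $0<\alpha\le1/(4N)$, then $|\rho_e-1|\le2N\alpha$ for all $e$.
\end{itemize}
\end{lemma}

\begin{proof}
Orthogonality gives $\sum_e(\rho_e+\omega_e/\rho_e)=\sum_e(1+\omega_e)$, which implies~(a). For~(b), write this identity as $\sum_e\varphi_e(\rho_e)=0$ with $\varphi_e(\rho)=(\rho-1)(\rho-\omega_e)/\rho$. We have $\varphi_e\ge-(\sqrt{\omega_e}-1)^2\ge-\alpha^2$, so $\varphi_e(\rho_e)\le N\alpha^2$. The function $\varphi_e$ is convex, vanishes at $1$, and exceeds $N\alpha^2$ at $1\pm2N\alpha$.\qed
\end{proof}

A \emph{weight vector} $w\in\R^A$ has powers of two as entries. We store only their exponents, which will always have absolute value $\Oh(kL)$. The scaled variables are $z=x/w$ and $\sigma=ws$. The \emph{scaled data} are $\hat q=q/w$, $\hat c=wc$, $\hat H=H\operatorname{diag}(w)$, and $h$, and programs are stored in this form. If $\dist(x^P(0),w)\le\ln R$, then Lemma~\ref{lem:central}(a) gives
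\begin{equation}\label{eq:range}
 2^{-t}R^{-2}\le x^P_e(t)/w_e\le R^2,\qquad 2^{-t}R^{-2}\le w_es^P_e(t)\le R^2\qquad(t\ge0).
\end{equation}

Let $T$ be a spanning forest of maximum weight and $\oT=A\setminus T$. For $f\in\oT$, let $\chi^f\in\cZ$ be its signed fundamental cycle, with $\chi^f_f=1$. Define $C\in\R^{T\times\oT}$ by $C_{ef}=\chi^f_ew_f/w_e$. Then $C_{ef}=0$ if $w_f>w_e$, so $|C_{ef}|\le1$. Moreover, $wz\in\cZ$ if and only if $z_T=Cz_{\oT}$.

A program is in \emph{tree form} if $q_{\oT}=0$, $c_T=0$, and $H_T=0$. Its spaces $X$ and $S$ are then described by
\begin{align}
 &z_T=\hat q_T+Cz_{\oT},\qquad\hat Hz=h,\label{eq:primal}\\
 &\sigma_{\oT}+C^\top\sigma_T=\hat c_{\oT}+\hat H_{\oT}^\top\lambda\quad\text{for some }\lambda\in\R^k.\label{eq:dual}
\end{align}
It is \emph{reduced} if, in addition, all entries of $\hat H$ have absolute value at most $2^k$, and $\hat H_J=I$ and $\hat c_J=0$ for some $J\subseteq\oT$. An \emph{$\eps$-rounding} of $(P,w)$ is a reduced program whose scaled data are multiples of $\eps$ and differ entrywise by at most $\eps$ from those of some program in tree form with the same spaces $X$ and $S$ as $P$.

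\begin{lemma}\label{lem:stable}
Let $P$ be regular with $\dist(x^P(0),w)\le\ln R$, and let $P'$ be an $\eps$-rounding of $(P,w)$. Let $t\ge0$ and $\theta=\eps2^tR^6\le1$. Then $P'$ is regular, $\dist(x^{P'}(t),x^P(t))\le\theta$, and the scaled data of $P'$ have absolute value at most $R^3$.
\end{lemma}

\begin{proof}
Represent $P$ by the tree form in the definition of a rounding, and mark the data of $P'$ by primes. Let $(z,\sigma)$ be the scaled central pair of $P$ at $t$, with multiplier $\lambda$. The entries of $\hat H_J-I$ and $\hat c_J$ have absolute value at most $\eps$. Hence the rows $J$ of~\eqref{eq:dual}, together with~\eqref{eq:range}, give $\|\lambda\|_\infty\le2NR^2$.

Keep $z_{\oT\setminus J}$, $\sigma_T$, and $\lambda$, and solve~\eqref{eq:primal} and~\eqref{eq:dual} for $P'$. The solution $(z',\sigma')$ satisfies $z'_J-z_J=(h'-h)-(\hat H'-\hat H)z$, and therefore
\begin{gather*}
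 \|z'_J-z_J\|_\infty\le\eps(1+NR^2),\qquad\|z'_T-z_T\|_\infty\le\eps+k\eps(1+NR^2),\\
 \|\sigma'-\sigma\|_\infty\le\eps(1+2kNR^2).
\end{gather*}
All three bounds are at most $\eps R^3$. By~\eqref{eq:range}, the relative change of each coordinate is at most $\theta/R$. So $P'$ is regular and $|2^tz'_e\sigma'_e-1|\le3\theta/R$. Lemma~\ref{lem:central}(b) for $P'$ now yields $\dist(x^{P'}(t),x^P(t))\le2(6N+1)\theta/R\le\theta$. The bounds on $\hat q'$, $h'$, and $\hat c'$ follow by inserting $(z',\sigma',\lambda)$ into~\eqref{eq:primal} and~\eqref{eq:dual}.\qed
\end{proof}

The ratios between weights can be far beyond the working precision. We therefore multiply by $C$ without forming large terms that cancel later.

\begin{lemma}\label{lem:tree}
Let $p\ge\ell$, and let $v$ have fixed-point entries of $\Oh(p)$ bits. Then $Cv$, or $C^\top v$, can be computed with absolute error $2^{-p}$ in $\Ot(Np)$ bit operations.
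\end{lemma}

\begin{proof}
Root the trees of $T$, and call the path formed by the $2^i$ edges above a node a \emph{block}. There are $\Oh(N\log N)$ blocks, and each block with $i\ge1$ is the disjoint union of two smaller ones. The tree part of a fundamental cycle is a disjoint union of $\Oh(\log N)$ blocks. This gives an addition circuit with $\Oh(N\log N)$ wires, labeled $\pm1$, for the matrix $(\chi^f_e)_{f,e}$. Input $e$ reaches output $f$ along exactly one path if $\chi^f_e\ne0$, and along none otherwise. Reversing the wires gives a circuit for the transpose with the same property.

In $(Cv)_e=w_e^{-1}\sum_f\chi^f_e(w_fv_f)$, every non-zero summand has absolute value at most $w_e\|v\|_\infty$. In $(C^\top v)_f=w_f\sum_e\chi^f_e(v_e/w_e)$, the corresponding bound is $\|v\|_\infty/w_f$. The circuits compute each sum from its own summands only. Floating-point evaluation with $\Oh(p)$-bit mantissas is therefore accurate enough.\qed
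\end{proof}

We say that $(P,w)$ has \emph{size} $p$ if two conditions hold. First, the scaled data are multiples of $2^{-p}$ of absolute value at most $2^p$. Second, $\hat HY=I$ for some matrix $Y$ whose entries have absolute value at most $2^p$ and whose columns $y$ satisfy $wy\in\cZ$. For a reduced program, the scaled fundamental cycles of $J$ form such a matrix, with entries in $[-1,1]$.

\begin{lemma}\label{lem:round}
If $(P,w)$ has size $p\ge\ell$ and $\eps\in[2^{-p},1]$ is a power of two, then an $\eps$-rounding can be computed in $\Ot(k^{\Oh(1)}Np)$ bit operations.
\end{lemma}

\begin{proof}
A tree form with the same spaces has the scaled data
\begin{gather*}
 q^\circ_T=\hat q_T-C\hat q_{\oT},\qquad c^\circ_{\oT}=\hat c_{\oT}+C^\top\hat c_T,\\
 H^\circ_{\oT}=\hat H_{\oT}+\hat H_TC,\qquad h^\circ=h-\hat H_Tq^\circ_T,
\end{gather*}
and $H^\circ Y=I$. By Lemma~\ref{lem:tree}, we compute approximations $\tilde q,\tilde c,\tilde H,\tilde h$ in tree form with error $\delta=2^{-ap}$, where $a$ is a large constant. Then $\tilde HY=I+\Xi$ with $\|\Xi\|_\infty\le1/2$, so $\tilde H$ has rank $k$.

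Apply exact Gauss--Jordan elimination to $\tilde H$, pivoting in each row in turn on an entry of largest absolute value. This takes $\Oh(k^2N)$ operations on rationals of $\Oh(kp)$ bits. Let $J$ be the set of pivot columns and $\Pi=\tilde H_J$. A row has entries in $[-1,1]$ right after its pivot, and each later pivot at most doubles this bound. The entries of $\Pi^{-1}\tilde H$ are thus at most $2^{k-1}$ in absolute value. It follows that $\Pi^{-1}=(\Pi^{-1}\tilde H)Y(I+\Xi)^{-1}$ has norm $2^{\Oh(p)}$, with a constant independent of $a$.

The scaled data
\[
 \bigl(\tilde q,\ \ \tilde c-(\Pi^{-1}\tilde H)^\top\tilde c_J,\ \ \Pi^{-1}\tilde H,\ \ \Pi^{-1}\tilde h\bigr)
\]
define a reduced program. They are within $2^{\Oh(p)}\delta\le\eps/2$ of
\[
 \bigl(q^\circ,\ \ c^\circ-(\Pi^{-1}H^\circ)^\top\tilde c_J,\ \ \Pi^{-1}H^\circ,\ \ \Pi^{-1}h^\circ\bigr),
\]
which is a tree form with the same spaces as $P$. Rounding the first tuple to the nearest multiples of $\eps$ keeps it reduced.\qed
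\end{proof}

\subsection{Short Segments}

The next lemma is the only place in this section where a flow algorithm is called.

\begin{lemma}\label{lem:convex}
Let $p\ge\ell$ and $f(z)=\sum_{e\in A}f_e(z_e)$, where $2^{-p}\le f_e''\le2^p$ on $\R$ and $|f_e(0)|,|f_e'(0)|\le2^p$. Suppose that each $f_e$ can be evaluated to $\Oh(p)$ bits in time $p^{\Oh(1)}$. Then we can find $z_{\oT}$ such that $z=(Cz_{\oT},z_{\oT})$ minimizes $f$ over $\{z:wz\in\cZ\}$ up to an additive error $2^{-p}$. This takes $\Ot(Np^{\Oh(1)})$ bit operations and $\Oh(p)$ minimum cost flow computations with $\Oh(Np)$ edges and $\Oh(p)$-bit integral data.
\end{lemma}

\begin{proof}
Let $z^*$ be the minimizer. By strong convexity, there is a power of two $\beta=2^{\Oh(p)}$ such that $f(0)-f(z^*)\le\beta$, and $\|z\|_\infty\le\beta/2$ whenever $f(z)\le f(0)+1$. On $[-2\beta,2\beta]$, each $f_e$ is $2^{\Oh(p)}$-Lipschitz. Let $\eps=2^{-ap}$ for a large constant $a$. We write $\lesssim$ for inequalities up to an additive term $2^{\Oh(p)}\eps$ whose constant does not depend on $a$.

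Let $Q$ be the smallest power of two with $Q\ge N\beta/\eps$. The edges with $Q^j\le w_e<Q^{j+1}$ form \emph{class} $j$. The minor $D_j$ arises from $D$ by deleting the classes below $j$ and contracting those above $j+1$. An edge of class $i$ belongs to $D_{i-1}$ and $D_i$ only. The non-empty minors can be built in one pass of Kruskal's algorithm, and $T$ induces a spanning forest in each of them.

\emph{One iteration.} We start at $z=0$. Given $z$ with $f(z)\le f(0)+1$, put $\psi_e(\tau)=f_e(z_e+\tau)-f_e(z_e)$. Let $\bar\psi_e\ge\psi_e$ be its linear interpolation at the points $0,\pm\eps,\pm2\eps,\pm4\eps,\dots,\pm\beta$. Then
\begin{equation}\label{eq:half}
 \bar\psi_e(\tau/2)\lesssim\psi_e(\tau)/2\qquad(|\tau|\le\beta).
\end{equation}
This is clear for $|\tau|<\eps$. Otherwise, some breakpoint $\tau'$ lies between $\tau/2$ and $\tau$, and convexity gives $\bar\psi_e(\tau/2)\le\frac{\tau}{2\tau'}\psi_e(\tau')\le\psi_e(\tau)/2$.

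For each $j$, we minimize $\sum_e\bar\psi_e(d^j_e)$ over the vectors $d^j$ on the edges of $D_j$ such that
\begin{equation}\label{eq:sub}
 wd^j\text{ is a circulation in }D_j,\qquad|d^j_e|\le\min\{\beta,\eps Q^{j+2}/w_e\}.
\end{equation}
Each linear piece becomes one parallel or antiparallel edge. We approximate the slopes by multiples of $\eps$ with error at most $\eps$, using Lemma~\ref{lem:tree} to obtain $z_T$. This changes the total objective by $\Oh(N\beta\eps)$. The capacities are multiples of $\eps Q^j$, and the costs are multiples of $\eps Q^{-j-2}$. In these units, both are integers of $\Oh(p)$ bits. One flow computation on the disjoint union thus solves all subproblems.

Extend each $d^j$ by zeros and put $d=\frac12\sum_jd^j$. The next point is given by $z^+_{\oT}=z_{\oT}+d_{\oT}$ and $z^+_T=Cz^+_{\oT}$. The entries of $z^+_{\oT}$ are multiples of $\eps/(2Q^2)$, so they have $\Oh(p)$ bits.

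\emph{The value of the next point.} Let $e\in T$ have class $i$. For $j\in\{i-1,i\}$, we have $(Cd^j_{\oT})_e=d^j_e$, because the fundamental cycles of $D_j$ are the restrictions of those of $D$. For $j>i$, both sides are zero. For $j\le i-2$, the bound in~\eqref{eq:sub} gives $|C_{ee'}d^j_{e'}|\le\eps$ for every $e'\in\oT$. Hence $\|z^+-z-d\|_\infty\le N\eps$. Each edge lies in two minors, so convexity yields
\begin{equation}\label{eq:step}
 f(z^+)-f(z)\lesssim\tfrac12\sum_j\sum_{e\in D_j}\bar\psi_e(d^j_e).
\end{equation}

\emph{A comparison solution.} Decompose the circulation $w(z^*-z)$ conformally into at most $N$ cycles. Let $w\tau^j$ be the sum of those cycles whose lightest edge has class $j$. Each of them carries at most $\beta Q^{j+1}$ units. The restriction of $\tau^j$ to $D_j$ therefore satisfies~\eqref{eq:sub}, and so does half of it. For an edge $e$ of class $i$, we have $\tau^j_e=0$ for $j>i$ and $|\sum_{j\le i-2}\tau^j_e|\le N\beta/Q\le\eps$. As $\tau^{i-1}_e$ and $\tau^i_e$ do not have opposite signs, convexity and $\psi_e(0)=0$ give
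\[
 \psi_e(\tau^{i-1}_e)+\psi_e(\tau^i_e)\le\psi_e(\tau^{i-1}_e+\tau^i_e)\lesssim\psi_e(z^*_e-z_e).
\]
We compare $d^j$ with $\tau^j/2$ in~\eqref{eq:step} and apply~\eqref{eq:half}. This gives $f(z^+)-f(z)\lesssim\frac14(f(z^*)-f(z))$. For large $a$, it follows that
\[
 f(z^+)-f(z^*)\le\tfrac34\bigl(f(z)-f(z^*)\bigr)+2^{-p-3}.
\]
By induction, all iterates satisfy $f(z)\le f(0)+1$, and $\Oh(p)$ iterations suffice.\qed
\end{proof}

To handle the side constraints, we use a special case of~\cite[Theorem~4.3.13]{GLS}. Suppose that a convex function on $\R^k$ is given by an oracle that evaluates it to any requested accuracy. Given a rational cube and $\delta>0$, one can find in oracle-polynomial time a point within distance $\delta$ of the cube with the following property: its value exceeds by at most $\delta$ the value at any point whose $\delta$-ball lies in the cube.

\begin{lemma}\label{lem:base}
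Let $P$ be regular and reduced, let $(P,w)$ have size $\Oh(\ell)$, and let $\dist(x^P(0),w)\le\ln R$. Then we can find $y$ with $\dist(y,x^P(\ell))\le R^{-4}$ by $\ell^{\Oh(1)}$ applications of Lemma~\ref{lem:convex} with $p=\ell^{\Oh(1)}$ and $\Ot(N\ell^{\Oh(1)})$ further bit operations. For $k=1$, it suffices to make $\Oh(\ell)$ applications with $p=\Oh(\ell)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:range}, the entries of $z^*=x^P(\ell)/w$ lie in $[R^{-3},R^3]$. Let $\phi$ equal $-\ln$ on this interval, and extend it to $\R$ by its quadratic Taylor polynomials at the endpoints. Then $R^{-6}\le\phi''\le R^6$. Put
\begin{align*}
 f_\lambda(z)&=R\,\hat c^\top z+\lambda^\top(\hat Hz-h)+\textstyle\sum_e\phi(z_e),\\
 \hat g(\lambda)&=\min\{f_\lambda(z):z_T=\hat q_T+Cz_{\oT}\}.
\end{align*}
The function $\hat g$ is concave. After a translation by $\hat q$, Lemmas~\ref{lem:convex} and~\ref{lem:tree} evaluate it to any requested accuracy.

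The value $f_\lambda(z^*)$ does not depend on $\lambda$ and is an upper bound on $\hat g$. The scaled dual vector at time $\ell$ is $1/(Rz^*)$; let $\lambda^\circ$ be $R$ times its multiplier in~\eqref{eq:dual}. Then~\eqref{eq:dual} says that $z^*$ attains $\hat g(\lambda^\circ)$, so $\lambda^\circ$ maximizes $\hat g$. The rows $J$ of~\eqref{eq:dual} give $\|\lambda^\circ\|_\infty\le NR^3\le R^4/2$.

Let $\delta=R^{-22}$. The cited theorem, applied to $-\hat g$ and $[-R^4,R^4]^k$, yields $\lambda$ with $\hat g(\lambda)\ge\hat g(\lambda^\circ)-\delta$. For $k=1$, we use ternary search instead. Here $\hat g$ is $R^{\Oh(1)}$-Lipschitz on the interval, and each step lowers the maximum over the remaining interval by at most twice the evaluation error. So $\Oh(\ell)$ evaluations with $\Oh(\ell)$ bits suffice.

Now $z^*$ minimizes $f_\lambda$ up to an error $\delta$. Lemma~\ref{lem:convex} provides another such point $z$, and strong convexity gives $\|z-z^*\|_2\le2\sqrt{2\delta R^6}\le3R^{-8}$. We return $wz$, computed with $\Oh(\ell)$-bit mantissas by Lemma~\ref{lem:tree}.\qed
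\end{proof}

\subsection{Long Segments}

For $K\in\{\ell,2\ell,4\ell,\dots\}$, the procedure $\textsc{Advance}(P,w,K)$ is defined as follows.
\begin{enumerate}
\item Compute a $2^{-11K}$-rounding $P'$ of $(P,w)$.
\item If $K=\ell$, return the vector given by Lemma~\ref{lem:base} for $(P',w)$.
\item Round the entries of $\textsc{Advance}(P',w,K/2)$ down to powers of two, and call the result $w'$.
\item Let $P''$ be $P'$ with its costs multiplied by $2^{K/2}$. Return the result of $\textsc{Advance}(P'',w',K/2)$.
\end{enumerate}
The first recursive call affects only the weights of the second one, so its error is not passed on.

\begin{lemma}\label{lem:advance}
Let $P$ be regular, let $(P,w)$ have size $28K$, and assume that $\dist(x^P(0),w)\le\ln(R/2)+2^{-K}$. Then $\textsc{Advance}(P,w,K)$ returns $y$ with $\dist(y,x^P(K))\le3R^{-4}$. It uses $K/\ell$ applications of Lemma~\ref{lem:base} and $\Ot(k^{\Oh(1)}NK\log K)$ further bit operations.
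\end{lemma}

\begin{proof}
We prove by induction that the error is at most $R^{-4}+\sum_{K'}2^{-4K'}\le3R^{-4}$, where $K'$ runs through $\ell,2\ell,4\ell,\dots,K$. By Lemma~\ref{lem:stable}, $P'$ is regular, $(P',w)$ has size $11K$, and
\begin{equation}\label{eq:drift}
 \dist(x^{P'}(t),x^P(t))\le2^{-4K}\qquad(0\le t\le K).
\end{equation}
In particular, $\dist(x^{P'}(0),w)\le\ln(R/2)+2^{-K/2}\le\ln R$. This settles the case $K=\ell$. For $K\ge2\ell$, it shows that the call in Step~3 meets the hypotheses.

By induction, $\dist(w',x^{P''}(0))\le1$. By~\eqref{eq:range} for $P'$, we have $|\log_2(w'_e/w_e)|\le K/2+2\ell+2\le2K$. Thus $(P'',w')$ has size $11K+2K+K/2\le28\cdot K/2$, and the call in Step~4 also meets the hypotheses. It approximates $x^{P''}(K/2)=x^{P'}(K)$, and~\eqref{eq:drift} completes the induction.

By Lemma~\ref{lem:round}, each of the $\Oh(\log K)$ levels of the recursion costs $\Ot(k^{\Oh(1)}NK)$ bit operations. Along any branch, the exponents of the weights change by $\Oh(K)$ in total.\qed
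\end{proof}

\subsection{Exact Solutions}

It remains to start the path and to turn its last point into an optimal flow.

\begin{theorem}\label{thm:bits}
There is a deterministic algorithm that solves $k$-\BC exactly with $\Ot(k^{\Oh(1)}mL)$ bit operations and $L\ell^{\Oh(1)}$ minimum cost flow computations, where $\ell=\Oh(k+\log m)$. Each of these has $m\ell^{\Oh(1)}$ edges and integral data of $\ell^{\Oh(1)}$ bits. For $k=1$, there are $\Oh(L\log m)$ computations, each with $\Oh(m\log m)$ edges and data bounded by $m^{\Oh(1)}$.
\end{theorem}

\begin{proof}
Put $N=4m+2k$, $\Delta=(NM)^k$, and $\Gamma=2NM\Delta$.

\emph{The program.} Replace each edge $e=(v,v')$ by a new node $v_e$, two edges $e^+=(v,v_e)$ and $e^-=(v',v_e)$, and two \emph{artificial} edges $(v,v')$ and $(v',v)$. The edge $e^+$ has cost $c_e$ and the column $(b^i_e)_i$ in $H$, and $q_{e^-}=u_e$. For the $i$-th side constraint, add a \emph{slack} loop whose column is the $i$-th unit vector and an artificial loop with the opposite column, and let $h_i=B_i$. Artificial edges cost $\Gamma$, and all other data are zero. The feasible points of this program $P$ that vanish on the artificial edges correspond to the feasible flows $(x_{e^+})_e$.

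The constraint matrix of $P$ consists of an incidence matrix and $H$. Expanding the rows of $H$ into unit vectors shows that all its subdeterminants have absolute value at most $\Delta$.

If the given instance is feasible, then every optimum $x$ of $P$ vanishes on the artificial edges. Suppose not, and let $x'$ be a feasible point that does. Decompose $x'-x$ conformally into kernel vectors of minimal support. One of them is negative on some artificial edge and positive on none. By Cramer's rule, a positive multiple of it is integral with entries at most $\Delta$ in absolute value. Its cost is at most $-\Gamma+NM\Delta<0$, which contradicts the optimality of $x$. It therefore suffices to solve $P$.

\emph{The start.} Let $\mu$ be the smallest power of two with $\mu\ge2NM^2\Gamma$. The following vectors lie in $X$ and $S$, where all multipliers of $H$ equal $\Gamma/2$:
\[
\begin{array}{l|l|l}
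 \text{edge}&x&s\\ \hline
 e^+&u_e/2&2\mu/u_e+c_e+\frac\Gamma2\sum_ib^i_e\\
 e^-&u_e/2&2\mu/u_e\\
 \text{artificial }(v,v')&\mu/\Gamma&\Gamma\\
 \text{artificial }(v',v)&\mu/\Gamma+u_e/2&\Gamma\\
 \text{slack loop }i&2\mu/\Gamma+B_i-\frac12\sum_eb^i_eu_e&\Gamma/2\\
 \text{artificial loop }i&2\mu/\Gamma&\Gamma/2
\end{array}
\]
In every row, one entry is clearly positive and the product is within $NM^2\Gamma\le\mu/2$ of $\mu$. Hence $P$ is regular.

Let $P_0$ be $P$ with its costs divided by $\mu$, and let $w$ be $x$ rounded down to powers of two. By Lemma~\ref{lem:central}(a), $\dist(x^{P_0}(0),w)\le\ln(12N)\le\ln(R/2)$. The pair $(P_0,w)$ has size $\Oh(kL)$, with $Y$ given by the slack loops. Choose $K=2^i\ell=\Oh(kL)$ such that this size is at most $28K$ and $\nu=\mu2^{-K}\le(R\Delta)^{-4}$. From now on, $(x,s)$ denotes the central pair of $P$ with $x_es_e=\nu$. Lemma~\ref{lem:advance} yields $y$ with $\dist(y,x)\le3R^{-4}$. By Lemmas~\ref{lem:convex} and~\ref{lem:base}, the effort is as claimed.

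\emph{The optimal support.} All optimal primal and dual solutions satisfy $s^\top x^*+x^\top s^*=N\nu$, so both optimal faces are bounded. By strict complementarity~\cite[Chapter~2]{Wright} and Cramer's rule, for each edge $e$ there is either an optimal vertex with $x^*_e\ge1/\Delta$ or a dual optimal vertex with $s^*_e\ge1/\Delta$. In the first case, $x_e\ge1/(N\Delta)$, and we call $e$ \emph{large}. In the second case, $x_e\le N\Delta\nu$, and we call $e$ \emph{small}. The vector $y$ distinguishes the two cases. By complementary slackness, every feasible point that vanishes on the small edges is optimal.

\emph{An exact optimum.} Let $w$ now be $y$ rounded down to powers of two. Carry out the computation of Lemma~\ref{lem:round} for $(P,w)$ in exact arithmetic. This takes $\Ot(k^{\Oh(1)}NL)$ bit operations and gives a reduced program with the same spaces. With $F=\oT\setminus J$, each $x'\in X$ can be written as
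\[
 x'=x^0+\sum_{f\in F}x'_fa^f,
\]
where $x^0$ is the basic solution and the $a^f$ are the basic directions for the basis $T\cup J$. By Cramer's rule, their non-zero entries have absolute value at least $1/\Delta$, and $|a^f_e|\le\Delta$. By~\eqref{eq:primal},
\begin{equation}\label{eq:tableau}
 |a^f_e|\le(1+k2^k)\,w_e/w_f\le8R\,x_e/x_f .
\end{equation}
Define $\bar x\in X$ by $\bar x_f=y_f$ for large $f\in F$ and $\bar x_f=0$ for small $f\in F$. We compute it from~\eqref{eq:primal} within the same time bound.

Let $e$ be small. For large $f$, \eqref{eq:tableau} gives $|a^f_e|\le8RN^2\Delta^2\nu<1/\Delta$, so $a^f_e=0$. Hence
\[
 \bar x_e=x^0_e=x_e-\sum_{f\in F\text{ small}}x_fa^f_e .
\]
This number has absolute value at most $2N^2\Delta^2\nu<1/\Delta$, so it is zero. If $e$ is large, then~\eqref{eq:tableau} and $|y_f-x_f|\le6R^{-4}x_f$ give
\[
 |\bar x_e-x_e|\le48NR^{-3}x_e+N^2\Delta^2\nu\le(48NR^{-3}+N^3\Delta^3\nu)\,x_e<x_e .
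\]
Thus $\bar x$ is feasible and vanishes on the small edges, so it is optimal.\qed
\end{proof}

Solving the flow problems by Theorem~\ref{thm:mcf}, we obtain the following bounds.

\begin{corollary}\label{cor:bits}
$k$-\BC can be solved exactly with an expected number of $k^{\Oh(1)}\,mL\log^{\Oh(1)}(mL)$ bit operations, and deterministically with $k^{\Oh(1)}\,m^{1+o(1)}L\log^{\Oh(1)}L$ bit operations.\qed
\end{corollary}

Every algorithm needs $\Omega(m\log M)$ bit operations in the worst case: if all edges are loops with negative cost and no fee, the unique optimum is the capacity vector. For fixed $k$, the first bound of Corollary~\ref{cor:bits} is thus optimal up to powers of $\log m$ and $\log\log M$.

\section{Conclusion}

We gave two improvements of the bound of $\Oh(\log M)$ flow computations for \BC. In the arithmetic model, the factor $\log M$ can be replaced by an expected $\Oh(n\log^2m)$, which saves a factor of about $m$ over the earlier strongly polynomial algorithms. In the bit model, the problem can be solved in time nearly linear in $m\log M$, also with several budgets. Both results concern large numbers; for $M=m^{\Oh(1)}$, the combination of~\cite{HKT} and~\cite{Wice} already takes nearly linear time. We do not know whether the expected bound of Theorem~\ref{thm:strong} can be attained deterministically, or whether \BC can be solved within Orlin's bound of $\Ot(m^2)$ arithmetic operations.

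\begin{thebibliography}{99}

\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti, J.~B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.

\bibitem{HKT} M.~Holzhauser, S.~O. Krumke, C.~Thielen, On the complexity and approximability of budget-constrained minimum cost flows, arXiv:1607.02282, 2016.

\bibitem{CKL} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, arXiv:2203.00671, 2022.

\bibitem{Det} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, A.~Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, arXiv:2309.16629, 2023.

\bibitem{Wice} A.~Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496, 2026.

\bibitem{HKT0} M.~Holzhauser, S.~O. Krumke, C.~Thielen, Budget-constrained minimum cost flows, J. Comb. Optim. 31 (2016).

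\bibitem{Orlin} J.~B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Oper. Res. 41 (1993).

\bibitem{LP} Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

\bibitem{Tardos} \'E.~Tardos, A strongly polynomial minimum cost circulation algorithm, Combinatorica 5 (1985).

\bibitem{FT} A.~Frank, \'E.~Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987).

\bibitem{KKT} D.~R. Karger, P.~N. Klein, R.~E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees, J. ACM 42 (1995).

\bibitem{Sch} A.~Sch\"onhage, Schnelle Berechnung von Kettenbruchentwicklungen, Acta Inform. 1 (1971).

\bibitem{GS} A.~Gleixner, D.~E. Steffy, Linear programming using limited-precision oracles, Math. Program. 183 (2020).

\bibitem{VY} S.~A. Vavasis, Y.~Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996).

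\bibitem{BKM} R.~Becker, A.~Karrenbauer, K.~Mehlhorn, An integer interior point method for min-cost flow using arc contractions and deletions, arXiv:1612.04689, 2016.

\bibitem{HS} D.~S. Hochbaum, J.~G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990).

\bibitem{AKPS} D.~Adil, R.~Kyng, R.~Peng, S.~Sachdeva, Iterative refinement for $\ell_p$-norm regression, in: Proc. SODA, 2019.

\bibitem{Megiddo} N.~Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979).

\bibitem{Cole} R.~Cole, Slowing down sorting networks to obtain faster sorting algorithms, J. ACM 34 (1987).

\bibitem{Ruhe} G.~Ruhe, Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh, Z. Oper. Res. 32 (1988).

\bibitem{Wright} S.~J. Wright, Primal-Dual Interior-Point Methods, SIAM, 1997.

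\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

\end{thebibliography}

\end{document}
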